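# Closing the integrality gap of the configuration LP on identical machines takes almost one lift-and-project round per machine

Claude

*Autonomous unpublished manuscript*

**Abstract** For makespan minimization on $m$ identical machines, Kurpisz et al. (Math Program 172:231–248, 2018) showed that the configuration LP keeps a constant integrality gap for about $m/6$ rounds of lift-and-project, and that it is exact after $m$ rounds. We ask where in between the gap disappears, and how fast. Let $r=(1-\eta)m$. For $r\le m-4$, we prove that $r$ rounds of the Sherali–Adams (SA) or Lovász–Schrijver (LS, LS₊) hierarchies leave a worst-case gap of $1+\Omega(\eta^{91})$. Conversely, the gap of SA is at most $(m+1)/(r+1)$ for all $r<m$, and that of LS and LS₊ is $1+O(\eta)$ for fixed $\eta$ and large $m$. Hence, for each of the three hierarchies, the gap tends to 1 if and only if $r\ge m-o(m)$. We also show that Sum-of-Squares of even degree $(1-\eta)m\le m-3$ has gap at least $1+2^{-O(1/\eta)}$.

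**Keywords** Identical machine scheduling · Configuration LP · Sherali–Adams · Lovász–Schrijver · Sum-of-Squares

**Mathematics Subject Classification** 68W25 · 90C05 · 90C22

## 1 Introduction

### Scheduling

An instance of $P||C_{\max}$ consists of a set $M$ of $m$ identical machines and $n$ jobs with positive sizes. A schedule places each job on one machine. Its *makespan* is the largest machine load, and OPT is the least possible makespan. The problem has a polynomial-time approximation scheme [5], so it is a good test of whether general-purpose relaxations can match combinatorial algorithms.

**Configuration LP** Fix $T>0$. A *configuration* $C$ is a multiset of job sizes with sum at most $T$. We write $C(p)$ for the multiplicity of $p$ in $C$, $\mathcal C$ for the set of configurations, and $n_p$ for the number of jobs of size $p$. The program $\mathrm{clp}(T)$ is

$$\sum_{C\in\mathcal C}y_{iC}=1\quad(i\in M),\qquad \sum_{i\in M}\sum_{C\in\mathcal C}C(p)\,y_{iC}=n_p\quad(\text{all sizes }p),\qquad y\ge0 .$$

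**Integrality gap** For a hierarchy $\mathsf H$, let $\gamma_{\mathsf H}(m,r)$ be the supremum of $\mathrm{OPT}/T$ over all instances with $m$ machines and all $T$ such that $\mathrm{clp}(T)$ is still feasible after $r$ rounds of $\mathsf H$.

### Linear and semidefinite hierarchies

**Hierarchies** We study SA [17] (Definition 1), LS and LS₊ [11] (Definition 3), and Sum-of-Squares (SoS) [8, 13] (Definition 4). Both SA and LS₊ are at least as strong as LS [9]. For SoS, the second argument of $\gamma$ is the degree.

**Positive results** Kurpisz, Mastrolilli, Mathieu, Mömke, Verdugo and Wiese [7, Theorem 3] observed that $\gamma_{\mathrm{LS}}(m,m)=1$, because each round can fix one machine. Verdugo, Verschae and Wiese [20] obtained gap $1+\varepsilon$ with a number of rounds depending only on $\varepsilon$. Their result concerns a different program, which contains symmetry-breaking inequalities.

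**Negative results** Using the Petersen graph, Kurpisz et al. [7] showed that a gap of $1024/1023$ survives $\lfloor m/6\rfloor$ rounds of SA and LS₊. Their solution uses each of six configurations $m/6$ times, and it turns negative just beyond that many rounds. Verdugo et al. [20] proved a linear SoS degree bound for the same instances. Extended formulations of the configuration integer program are studied in [18].

For the matching polytope, Mathieu and Sinclair [12] described how the gap decreases along the SA hierarchy. We know of no such description for scheduling, and of no result that locates the decay of the gap between $m/6$ and $m$ rounds.

### Our results

Is there a constant $\alpha<1$ such that $\alpha m$ rounds bring the gap down to $1+o(1)$? If not, how large is the gap when the number of rounds falls short of $m$ by a fraction $\eta$? We show that no such $\alpha$ exists, and that for SA the remaining gap is polynomial in $\eta$.

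**Theorem 1** *There is an absolute constant $c>0$ such that the following holds. Let $0\le r<m$ and $\eta=(m-r)/m$.*

*(i) If $r\le m-4$, then $\gamma_{\mathsf H}(m,r)\ge1+c\,\eta^{91}$ for $\mathsf H\in\{\mathrm{SA},\mathrm{LS},\mathrm{LS}_+\}$.*

*(ii) $\gamma_{\mathrm{SA}}(m,r)\le\min\{2,\frac{m+1}{r+1}\}\le1+2\eta$.*

*(iii) For every $\eta_0>0$ there is an $m_0$ such that $\gamma_{\mathrm{LS}_+}(m,r)\le\gamma_{\mathrm{LS}}(m,r)\le1+18\eta_0$ whenever $m\ge m_0$ and $\eta\le\eta_0$.*

Parts (i) and (iii) determine the threshold.

**Corollary 1** *Let $\mathsf H\in\{\mathrm{SA},\mathrm{LS},\mathrm{LS}_+\}$ and $r(m)<m$. As $m\to\infty$, we have $\gamma_{\mathsf H}(m,r(m))\to1$ if and only if $r(m)/m\to1$.*

These three hierarchies are exact after $m-1$ rounds (Sect. 5.2). By part (i), the number of rounds needed for exactness in the worst case therefore lies between $m-3$ and $m-1$. For SoS we prove a lower bound over the same range, with a smaller gap.

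**Theorem 2** *Let $D\ge2$ be even.*

*(i) If $D\le m-3$, then $\gamma_{\mathrm{SoS}}(m,D)\ge1+\frac1{10}\,5^{-4m/(m-D)}$.*

*(ii) If $D\ge\max\{4,m+1\}$, then $\gamma_{\mathrm{SoS}}(m,D)=1$.*

The instances for Theorem 1(i) are infeasible for a modular reason (Sect. 2). They have fractional schedules in which only two machines are fractional, and this defect can be moved through any sufficiently large set of machines without affecting the others (Sects. 3 and 4). Section 5 proves the upper bounds. For SA, we use one solution both as a distribution on $r$ machines and as a list of moments of the jobs that these machines leave over. Section 6 proves Theorem 2 with a second family of instances.

Several ingredients come from earlier work. Moving a violated equation through a graph is the standard argument for Tseitin formulas [19], and we organize it with a variant of the havens of Seymour and Thomas [16]. Lemma 6 follows the method of Grigoriev [4] and Schoenebeck [14]. That low-degree moments control sparse vectors is the idea behind the decomposition theorem of [6]. Theorem 2(i) rests on Grigoriev's knapsack bound [3], and its digit encoding is modelled on [7].

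### The hard instances

Let $q$ be a prime. Let $\Gamma$ be a graph on $M$ with no isolated vertices and maximum degree less than $q$, and let $e_0=\{i_0,j_0\}$ be one of its edges. Fix a proper colouring $i\mapsto a_i\in\{0,\dots,q-1\}$, and put

$$B=6q^2,\qquad \nu=3Bq,\qquad \rho=6\nu q^4,\qquad T=5\nu\rho^6=O(q^{45}).$$

For an edge $e=\{i,j\}$, let $\sigma_e=a_i+a_j$ and

$$P_e(X)=(X-a_i)^2(X-a_j)^2,\qquad w_{e,0}=(0,0),\quad w_{e,1}=(q,0),\quad w_{e,2}=(-\sigma_e,1).$$

A *label* is a pair $(P,w)$, where $P$ is an integer polynomial of degree at most four and $w\in\mathbb Z^2$ is called the *cargo*. We identify a label with a vector $u=(u_0,\dots,u_6)\in\mathbb Z^7$ in which $u_6$ is the coefficient of $X^4$. Its size is $p(u)=\sum_l u_l\rho^l$.

Set $\delta_{i_0}=(1,0)$, $\delta_{j_0}=(-1,0)$, and $\delta_i=(0,0)$ for the other machines. The *target* of machine $i$ is the label

$$c_i=(0,\delta_i)+B\sum_{e\ni i}\sum_{\tau=0}^2(P_e,w_{e,\tau}).$$

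The instance $I(\Gamma)$ has two sorts of jobs:

- for each edge $e$ and each *kind* $\tau\in\{0,1,2\}$, there are $2B$ *edge jobs* with label $(P_e,w_{e,\tau})$ and the corresponding size;
- for each $i\in M$, there is one *anchor* of size $T-p(c_i)$.

The polynomials will confine each edge job to machines of two colours while using only five digits. This is the device that shows cyclic polytopes to be neighbourly [1], and it keeps $T$ polynomial in $q$.

## 2 The optimal makespan of the hard instances

**Lemma 1** *The optimal makespan of $I(\Gamma)$ is at least $T+1$.*

*Proof* The label of an edge job has $u_6=1$, and all its entries have absolute value at most $q^4$. Its size therefore lies in $[\rho^6/2,\,3\rho^6/2]$. It follows that $0\le p(c_i)\le2\nu\rho^6$, so every anchor has size in $(T/2,T]$. The targets add up to the sum of the labels of all edge jobs, so the total job size is $mT$.

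All sizes are integers, so it suffices to exclude a schedule of makespan at most $T$. In such a schedule every machine has load exactly $T$ and holds exactly one anchor. Rename the machines so that machine $i$ holds anchor $i$.

The edge jobs on $i$ have total size $p(c_i)$, so there are at most $4\nu$ of them. Let $u$ be the sum of their labels. The entries of $u-c_i$ have absolute value at most $5\nu q^4+1<\rho$. Since $p(u-c_i)=0$, the lowest nonzero entry of $u-c_i$ would be divisible by $\rho$. Hence $u=c_i$.

The polynomial part of $c_i$ vanishes at $a_i$, and every $P_e$ is nonnegative. So each edge job on machine $i$ comes from an edge with an endpoint of colour $a_i$.

For a job from an edge with colours $a$ and $b$, put $\chi=ab$ if it has kind 2, and $\chi=0$ otherwise. Let $\varphi_a(w_1,w_2)=-aw_1-a^2w_2$. Checking the three kinds shows that the cargo $w$ of the job satisfies

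$$\chi\equiv\varphi_a(w)\equiv\varphi_b(w)\pmod q .$$

Let $\bar w_i$ be the cargo of $c_i$. Summing over the schedule gives $\sum\chi\equiv\sum_i\varphi_{a_i}(\bar w_i)$. Now sum instead over the assignment that gives $B$ jobs of each kind to each endpoint of each edge. This gives $\sum\chi\equiv\sum_i\varphi_{a_i}(\bar w_i-\delta_i)$. Thus

$$0\equiv\sum_i\varphi_{a_i}(\delta_i)=a_{j_0}-a_{i_0}\pmod q,$$

which is impossible in a proper colouring. □

## 3 Integrality gap for SA (Theorem 1(i))

We use the same form of the hierarchy as [7].

**Definition 1** A solution of $\mathrm{SA}^r(\mathrm{clp}(T))$ consists of numbers $y_A\ge0$, indexed by the sets $A\subseteq M\times\mathcal C$ with $|A|\le r+1$, such that $y_\emptyset=1$ and, whenever $|A|\le r$,

$$\sum_Cy_{A\cup\{(i,C)\}}=y_A\qquad\text{for every }i\in M,\tag{1}$$

$$\sum_i\sum_CC(p)\,y_{A\cup\{(i,C)\}}=n_p\,y_A\qquad\text{for every size }p.\tag{2}$$

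We need a graph in which every large set of machines has a place to keep the defect.

**Definition 2** A *$\kappa$-haven* in $\Gamma$ assigns to each $U\subseteq M$ with $|U|\ge\kappa$ a nonempty set $K(U)$ of edges of $\Gamma[U]$ such that:

(a) any two edges of $K(U)$ are joined by a sequence of edges in which consecutive edges lie in a common triangle of $\Gamma[U]$;

(b) $K(U')\subseteq K(U)$ whenever $U'\subseteq U$ and $|U'|\ge\kappa$.

**Lemma 2** *Let $2\le\kappa\le m$ and $h=\lceil m/\lfloor\kappa/2\rfloor\rceil$. There is a graph on $M$ with no isolated vertices, maximum degree $O(h^2\log h)$, and a $\kappa$-haven.*

The proof is in Sect. 3.1. In this section and the next, fix $r\le m-4$ and take $\Gamma$ and $K$ from Lemma 2 with $\kappa=m-r-2$. Let $q$ be the least prime larger than the maximum degree, and choose $e_0\in K(M)$.

**Fractional schedules** Start by giving machine $i$ its anchor and $B$ jobs of each kind from each edge at $i$. To *send* $f\in\mathbb Z^2$ from $j$ to $i$ along $e=\{i,j\}$ means to move $z_\tau$ jobs of edge $e$ and kind $\tau$ from $j$ to $i$, where

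$$z_2=f_2,\qquad z_1=\frac{f_1+\sigma_ef_2}{q},\qquad z_0=-z_1-z_2 .\tag{3}$$

These amounts are linear in $f$ and may be negative or fractional. The operation moves cargo $f$ and leaves the polynomial parts unchanged.

A *hinge* $\pi$ is a pair of edges $\{i,j\},\{i,l\}$ such that $e'=\{j,l\}$ is also an edge. Each hinge has a variable $t_\pi\in\{0,\dots,q-1\}$. Given the vector $t$ of all these variables, send $(1,0)$ from $j_0$ to $i_0$. Then, for each hinge, send $t_\pi(-\sigma_{e'},1)$ around its triangle in a fixed direction. Let $x_i(t)$ be the resulting fractional set of jobs on machine $i$.

An edge lies in at most $q-2$ triangles, and each triangle has three hinges. One hinge changes each amount in (3) by at most $2q$. The total change is thus at most $6q(q-2)+1\le B$, so no machine holds a negative amount of any job. The net cargo received by $i$ is $\delta_i$, so $x_i(t)$ has total size exactly $T$.

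Call an edge $e$ *sound* if the total $f$ sent along it satisfies $f_1+\sigma_ef_2\equiv0\pmod q$. If all edges at $i$ are sound, then $x_i(t)$ is a configuration. Soundness of an edge is an affine equation in $t$ over $\mathbb F_q$. For the hinge above, the coefficient of $t_\pi$ is $\pm(a_i-a_l)$ for $\{i,j\}$, it is $\pm(a_i-a_j)$ for $\{i,l\}$, and it is zero for $\{j,l\}$. So $t_\pi$ has a nonzero coefficient in exactly the equations of the two edges of $\pi$.

A machine *sees* $t_\pi$ if it belongs to the triangle of $\pi$. Then $x_i(t)$ depends only on the variables that $i$ sees. Let $\Omega_e$ be the set of vectors $t$ for which all edges other than $e$ are sound.

**Lemma 3** *Let $H\subseteq M$ with $|H|\le r+2$, and let $e\in K(M\setminus H)$. Then $\Omega_e\neq\emptyset$. For $t$ uniform in $\Omega_e$, the joint distribution of the variables seen by the machines of $H$ does not depend on $e$.*

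*Proof* Suppose that two edges $e,e'$ form a hinge $\pi$. For $t\in\Omega_e$, exactly one value of $t_\pi$ makes $e$ sound, and resetting $t_\pi$ to that value gives an element of $\Omega_{e'}$. This map is a bijection, whose inverse resets $t_\pi$ so that $e'$ is sound.

We have $0\in\Omega_{e_0}$. By (a), $\Omega_e$ is therefore nonempty for every $e\in K(M)$, and $K(M\setminus H)\subseteq K(M)$ by (b). Again by (a), two edges of $K(M\setminus H)$ are joined through hinges whose triangles avoid $H$. The corresponding bijections change no variable seen by $H$. □

Write $\mathbb E_H$ for expectation under this distribution. On its support, $x_i(t)$ is a configuration for every $i\in H$. If $H\subseteq H'$ and $|H'|\le r+2$, then by (b) one edge serves for both sets. Hence

$$\mathbb E_{H'}[F]=\mathbb E_H[F]\qquad\text{for every function $F$ of the variables seen by }H.\tag{4}$$

**The feasible solution** For $A\subseteq M\times\mathcal C$ with $|A|\le r+1$, let $H(A)$ be the set of machines occurring in $A$. Let $\mathbf 1_A$ indicate that $x_i(t)=C$ for all $(i,C)\in A$. Define $y_A=\mathbb E_{H(A)}[\mathbf 1_A]$.

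**Lemma 4** *The vector $y$ is a solution of $\mathrm{SA}^r(\mathrm{clp}(T))$.*

*Proof* Clearly $y\ge0$ and $y_\emptyset=1$. Let $|A|\le r$ and $H=H(A)$. The left side of (1) equals $\mathbb E_{H\cup\{i\}}[\mathbf 1_A]$, which is $y_A$ by (4).

The left side of (2) equals $\sum_i\mathbb E_{H\cup\{i\}}[\mathbf 1_A\,x_i(p)]$, where $x_i(p)$ is the amount of jobs of size $p$ in $x_i(t)$. Each anchor of size $p$ contributes $y_A$. For an edge $e=\{i,j\}$ and a kind $\tau$, let $x_{i,e,\tau}$ be the amount of these jobs on $i$. By (4),

$$\mathbb E_{H\cup\{i\}}[\mathbf 1_Ax_{i,e,\tau}]+\mathbb E_{H\cup\{j\}}[\mathbf 1_Ax_{j,e,\tau}]=\mathbb E_{H\cup\{i,j\}}[\mathbf 1_A(x_{i,e,\tau}+x_{j,e,\tau})]=2B\,y_A .$$

Summing over the anchors and the pairs $(e,\tau)$ of size $p$ gives $n_py_A$. □

*Proof of Theorem 1(i) for SA* By Lemmas 1 and 4, the gap is at least $1+1/T$. Since $\lfloor\kappa/2\rfloor\ge\kappa/3\ge(m-r)/6$, we have $h\le7/\eta$. By Bertrand's postulate, $q=O(h^2\log h)$. Thus $T=O(q^{45})=O(\eta^{-91})$. □

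### 3.1 A graph with a haven

*Proof of Lemma 2* Let $g=\lfloor\kappa/2\rfloor$, and split $M$ into $g$ groups, each of size between 2 and $h$. Call a set of groups *large* if it has at least $g/(3h)$ members. We first find a graph $F$ on the groups in which any two disjoint large sets are joined by an edge.

Take $J=\lfloor6h\ln(3\mathrm eh)\rfloor+1$ independent uniform permutations of the groups, and join each group to its images, discarding loops. Let $\lambda=\lceil g/(3h)\rceil$. Two fixed disjoint sets of $\lambda$ groups have no edge between them with probability at most

$$(1-\lambda/g)^{\lambda J}\le\exp(-\lambda J/(3h)).$$

There are at most $(\mathrm eg/\lambda)^{2\lambda}\le(3\mathrm eh)^{2\lambda}$ such pairs. By the union bound a suitable $F$ exists, and its maximum degree is at most $2J$.

In $\Gamma$, join two machines if their groups are equal or adjacent in $F$. The maximum degree is at most $(2J+1)h$.

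Let $|U|\ge\kappa$, and call a group *rich* if it contains at least two machines of $U$. The other groups contain at most $g$ machines of $U$ in total. So at least $(\kappa-g)/h\ge g/h$ groups are rich.

The subgraph of $F$ induced by the rich groups has exactly one large component. It cannot have two, by the choice of $F$. If it had none, some union of components would have size in $[g/(3h),2g/(3h))$. This union and the remaining rich groups would be two large sets with no edge between them.

Let $K(U)$ consist of the edges of $\Gamma[U]$ that lie inside a single group of the large component. The machines of $U$ in one group, or in two adjacent groups, form a clique. Any two edges of a clique are joined through triangles of that clique, which gives (a). When $U$ grows, rich groups stay rich, so the old large component lies inside the new one. This gives (b). □

## 4 Integrality gap for LS₊ (Theorem 1(i))

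Let $Q=\{(\lambda,\lambda y):\lambda\ge0,\ y\in\mathrm{clp}(T)\}$, with the first coordinate indexed by $\emptyset$. Write $\mathbf e_\alpha$ for the unit vectors.

**Definition 3** For a convex cone $R$, we have $x\in N(R)$ if there is a symmetric matrix $Y$ such that $Y\mathbf e_\emptyset=\mathrm{diag}(Y)=x$ and $Y\mathbf e_\alpha,\ Y(\mathbf e_\emptyset-\mathbf e_\alpha)\in R$ for all $\alpha\in M\times\mathcal C$. For $N_+(R)$, the matrix $Y$ must also be positive semidefinite. Level $r$ of LS, respectively LS₊, is feasible if $N^r(Q)$, respectively $N_+^r(Q)$, contains a vector with $x_\emptyset=1$.

Take $y$ from Sect. 3. Let $\alpha,\beta$ range over $\emptyset$ and the singletons of $M\times\mathcal C$. Define the vector $y(A)=(y_{A\cup\alpha})_\alpha$ for $|A|\le r$, and the matrix $Y(A)=(y_{A\cup\alpha\cup\beta})_{\alpha,\beta}$ for $|A|\le r-1$.

**Lemma 5** *If $j\ge0$ and $|A|+j\le r$, then $y(A)\in N_+^j(Q)$.*

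*Proof of Theorem 1(i) for LS and LS₊* Lemma 5 gives $y(\emptyset)\in N_+^r(Q)\subseteq N^r(Q)$. As before, the gap is at least $1+1/T$. □

Lemma 5 relies on the following statement, proved in Sect. 4.1.

**Lemma 6** *If $|A|\le r-1$, then $Y(A)$ is positive semidefinite.*

*Proof of Lemma 5* We use induction on $j$. The case $j=0$ follows from (1) and (2). For $j\ge1$, the matrix $Y(A)$ is symmetric and positive semidefinite, and its first column and its diagonal both equal $y(A)$. By (1),

$$Y(A)\mathbf e_{iC}=y(A\cup\{(i,C)\}),\qquad Y(A)(\mathbf e_\emptyset-\mathbf e_{iC})=\sum_{C'\ne C}y(A\cup\{(i,C')\}).$$

By induction, both vectors lie in the convex cone $N_+^{j-1}(Q)$. □

### 4.1 Positive semidefiniteness of $Y(A)$

*Proof of Lemma 6* Let $H=H(A)$. For a real vector $v$, put $f_i=v_\emptyset/m+\sum_Cv_{iC}\mathbf 1[x_i(t)=C]$. By (4),

$$v^\top Y(A)v=\sum_{i,j\in M}\mathbb E_{H\cup\{i,j\}}[\mathbf 1_Af_if_j].$$

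Fix a value $\omega$, of positive probability, for the variables seen by $H$. It determines $\mathbf 1_A$, and by (4) it has the same probability in every term. So it suffices to show that $\sum_{i,j}\mathbb E_{H\cup\{i,j\}}[f_if_j\mid\omega]\ge0$.

Expand each $f_i$ in the additive characters $\xi$ of the $\mathbb F_q$-valued variables seen by $i$. The sum becomes a value of the Hermitian form with matrix

$$W_{(i,\xi),(j,\xi')}=\mathbb E_{H\cup\{i,j\}}[\,\xi\,\overline{\xi'}\mid\omega\,].$$

Each entry is the average of a character over an affine subspace, so it has modulus 0 or 1.

Any three indices involve at most three machines, and $|H|+3\le r+2$. By (4), the corresponding submatrix of $W$ is the Gram matrix of three functions of modulus one on a single probability space. An entry has modulus one exactly when its two functions are proportional on that space.

Consequently, $|W_{\alpha\beta}|=1$ defines an equivalence relation on the indices. Within a class with representative $\zeta$ we have $W_{\alpha\beta}=W_{\alpha\zeta}\overline{W_{\beta\zeta}}$. Thus $W$ is block diagonal, and each block is positive semidefinite of rank one. □

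## 5 Upper bounds (Theorem 1(ii) and (iii))

Throughout this section $k=m-r$. Small jobs are handled as in [5].

**Lemma 7** *Suppose that $\mathrm{clp}(T)$ is feasible and that the jobs larger than $\varepsilon T$ can be scheduled with makespan at most $(1+\varepsilon)T$. Then $\mathrm{OPT}\le(1+\varepsilon)T$. In particular, feasibility of $\mathrm{clp}(T)$ implies $\mathrm{OPT}\le2T$.*

*Proof* The total size is at most $mT$, so a least loaded machine always has load at most $T$. Add the remaining jobs one at a time to such a machine. For the last claim take $\varepsilon=1$, noting that no job is larger than $T$. □

### 5.1 The SA hierarchy

**Lemma 8** *Let $s\ge1$ be an integer with $sk\le r+1$. If $\mathrm{SA}^r(\mathrm{clp}(T))$ is feasible, then the jobs larger than $T/(s+1)$ can be scheduled with makespan at most $T$.*

*Proof* Let $y$ be a solution. Define a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $r+1$ in the variables $y_{iC}$ by sending a monomial with variable set $A$ to $y_A$.

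By (1) and nonnegativity, $y_A=0$ whenever $A$ gives two configurations to one machine. Also by (1), for each set $H$ of at most $r+1$ machines, the numbers $y_A$ form a probability distribution on the assignments $A$ of configurations to $H$. On polynomials in the variables of $H$, the functional $\tilde{\mathbb E}$ is the expectation under that distribution.

Split $M$ into a set $R$ of $r$ machines and a set $U$ of $k$ machines. Since $k\le r+1$, both sets carry such a distribution. For each size $p>T/(s+1)$, put

$$Z_p=\sum_{i\in U}\sum_CC(p)\,y_{iC},\qquad Z'_p=n_p-\sum_{i\in R}\sum_CC(p)\,y_{iC}.$$

Thus $Z$ counts the large jobs that $U$ takes, and $Z'$ counts those that $R$ leaves. Let $\Sigma$ be the set of nonnegative integer vectors $z$ with coordinate sum $|z|\le sk$.

A configuration has at most $s$ large jobs, so $Z\in\Sigma$ under the distribution on $U$. Now let $A$ be an assignment to $R$ with $y_A>0$. By (2), the value of $Z'$ at $A$ satisfies

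$$Z'_p(A)=\sum_{i\in U}\sum_CC(p)\,\frac{y_{A\cup\{(i,C)\}}}{y_A}.$$

This vector is integral and nonnegative, and its sum is at most $sk$ by (1). So $Z'\in\Sigma$ under the distribution on $R$.

Choose a value $z$ that $Z$ takes with positive probability. The polynomial

$$f(X)=\binom{sk-\sum_pX_p}{sk-|z|}\prod_p\binom{X_p}{z_p}$$

has degree at most $sk\le r+1$, and on $\Sigma$ it is the indicator of $z$. We can write $f(Z)-f(Z')=\sum_p(Z_p-Z'_p)g_p$ with $\deg g_p\le r$. Hence (2) gives

$$\Pr[Z'=z]=\tilde{\mathbb E}[f(Z')]=\tilde{\mathbb E}[f(Z)]=\Pr[Z=z]>0 .$$

So some assignment to $R$ leaves exactly the large jobs that some assignment to $U$ takes. Together they schedule all large jobs. □

*Proof of Theorem 1(ii)* Let $s=\lfloor(r+1)/k\rfloor$. Lemmas 7 and 8 bound the gap by $1+1/(s+1)$, where for $s=0$ only Lemma 7 is needed. This is at most 2, and it is less than $1+k/(r+1)=(m+1)/(r+1)$. If $\eta\le1/2$, then $k/(r+1)\le2\eta$. Otherwise $2\le1+2\eta$. □

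### 5.2 The LS hierarchy

Let $x\in N^j(Q)$ with $j\ge1$, $x_\emptyset=1$ and $x_{iC}>0$, and let $Y$ be as in Definition 3. *Conditioning* on $(i,C)$ replaces $x$ by $Y\mathbf e_{iC}/x_{iC}\in N^{j-1}(Q)$. This fixes machine $i$ to $C$. Since $0\le Y\mathbf e_{iC}\le x$, zero coordinates stay zero, so fixed machines stay fixed.

After $m-1$ conditionings, the jobs left for the last machine form an average of configurations, so their total size is at most $T$. Hence $m-1$ rounds are exact. With fewer rounds, the conditionings have to be chosen with care.

**Lemma 9** *For every integer $s\ge2$ there is an $m_0$ such that $\gamma_{\mathrm{LS}}(m,m-k)\le1+1/s$ whenever $m\ge m_0$ and $k<m/(8s)$.*

*Proof* Suppose that level $m-k$ is feasible. Sort the jobs larger than $T/s$ into classes by the value $\lfloor ps^2/T\rfloor\in\{1,\dots,s^2\}$, where $p$ is the size. The *pattern* of a configuration is its vector of class counts, followed by a last coordinate equal to 1. Patterns lie in the set $\mathcal P$ of nonnegative vectors in $\mathbb Z^{s^2+1}$ with sum at most $s$.

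Let $b$ be the vector of class counts of the instance, followed by $m$. If $b$ is a sum of patterns, the large jobs can be scheduled with makespan at most $T+s\cdot T/s^2$, and Lemma 7 finishes the proof. Assume therefore that it is not.

Consider a state reached by conditioning. Let $U$ be the set of machines not yet conditioned on. Let $b_U$ be $b$ minus the patterns of the other machines. Let $S$ be the set of patterns that have positive weight on some machine of $U$. Then $b_U$ is a nonnegative combination of $S$ with coefficient sum $|U|$, but it is not a nonnegative integer combination.

While $|U|>k$, we can *play* any $v\in S$, that is, condition on a machine of $U$ receiving a configuration with pattern $v$. This subtracts $v$ from $b_U$ and does not enlarge $S$.

*Step 1: leaving the lattice.* We use the classical fact that lattice points deep inside a cone are nonnegative integer combinations of its generators (cf. [2]). Choose an integer $L_0=L_0(s)\ge1$ such that, for every $S\subseteq\mathcal P$, each vector of the lattice $\mathbb ZS$ with $\ell_1$-norm at most $s|\mathcal P|$ has an integer representation with all coefficients at least $-L_0$. This is possible because there are only finitely many cases. Put $L=|\mathcal P|L_0$ and $m_0=2(|\mathcal P|+1)L$.

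For each $v\in S$, starting each time from the current state, try to play $v$ a total of $L$ times. If some attempt stops early because $v$ has left $S$, move to the state where it stopped and begin again. There are at most $|\mathcal P|$ such moves, so by the choice of $m_0$ the rounds do not run out. We reach a state with $|U|\ge m/2$ in which all attempts succeed.

In this state, $b_U-Lv$ lies in the cone of $S$ for every $v\in S$. Averaging over $v$ gives $b_U=\sum_{v\in S}\lambda_vv$ with every $\lambda_v\ge L_0$. Suppose that $b_U\in\mathbb ZS$. Then the choice of $L_0$ applies to $b_U-\sum_v\lfloor\lambda_v\rfloor v$ and makes $b_U$ a nonnegative integer combination of $S$. Hence $b_U\notin\mathbb ZS$.

By the integer Farkas lemma [15, Corollary 4.1a], there is a vector $\ell$ with $\ell\cdot v\in\mathbb Z$ for all $v\in S$ and $\ell\cdot b_U\notin\mathbb Z$. Reducing its entries modulo 1, we may assume that $0\le\ell\cdot v\le s$ on $S$. These properties persist in all later states.

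*Step 2: narrowing the range.* We maintain an interval $[a,a+d]$ with integer endpoints that contains $\ell\cdot v$ for all $v\in S$. Initially it is $[0,s]$. Always $d\ge1$, since $d=0$ would make $\ell\cdot b_U$ an integer. Put

$$\alpha=\ell\cdot b_U-a|U|,\qquad\beta=(a+d)|U|-\ell\cdot b_U,\qquad\Phi=\max\{\alpha,\beta\}.$$

Then $\alpha,\beta\ge0$ and $\alpha+\beta=d|U|$, so

$$d|U|/2\le\Phi\le d|U|.\tag{5}$$

Repeat the following rule. If an endpoint is not attained by any $v\in S$, move it inwards by one. Otherwise, play a pattern attaining the upper endpoint if $\beta\ge\alpha$, and one attaining the lower endpoint if $\alpha>\beta$.

A play leaves $\Phi$ unchanged. Moving an endpoint decreases $\Phi$ by at most $|U|\le2\Phi/d$. Therefore $\Phi/(d(d-1))$ does not decrease as long as $d\ge2$. By (5), its initial value is at least $m/(4s)$. So while $d\ge2$ we have $|U|\ge\Phi/d\ge m/(4s)$.

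If $d$ drops to 1, then at that moment $\Phi\ge|U|/2\ge m/(8s)$. All later steps are plays, so $|U|\ge\Phi\ge m/(8s)$ from then on.

Thus $|U|>k$ throughout, and the rule can be applied forever. This is a contradiction, because each step decreases $|U|+d$. □

*Proof of Theorem 1(iii)* If $\eta_0\ge1/18$, use Lemma 7. Otherwise apply Lemma 9 with $s=\lfloor1/(9\eta_0)\rfloor\ge2$. Then $k\le m/(9s)$ and $1/s\le18\eta_0$. □

## 6 Integrality gap for SoS (Theorem 2)

**Definition 4** For even $D$, degree $D$ of SoS is feasible if there is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ in the variables $y_{iC}$ such that:

- $\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}[f^2]\ge0$ whenever $\deg f\le D/2$;
- $\tilde{\mathbb E}[fg]=0$ whenever $\deg(fg)\le D$ and $g=0$ is an equation of $\mathrm{clp}(T)$ or one of the equations $y_{iC}^2-y_{iC}=0$.

We use the following theorem of Grigoriev [3]. Another proof is given in [10, Appendix C]. The degree of a function on $\{0,1\}^w$ is that of its multilinear representation.

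**Lemma 10** (Grigoriev) *Let $D\le w-1$ be even and let $\beta$ be real with $D/2\le\beta\le w-D/2$. Define a linear functional $G$ on the real functions on $\{0,1\}^w$ by $G[\prod_{i\in S}z_i]=\prod_{j=0}^{|S|-1}\frac{\beta-j}{w-j}$. Then $G[f^2]\ge0$ for $\deg f\le D/2$, and $G[(\sum_iz_i-\beta)f]=0$ for $\deg f\le w-1$.*

We superimpose several knapsack equations with half-integral $\beta$, each involving almost all machines. They are arranged in a cycle so that all job multiplicities are integers.

**The instance** Let $k=m-D\ge3$, $u=\lfloor(k-1)/2\rfloor$ and $N=\lceil m/u\rceil$. Since $k/4\le u<m/2$, we have $3\le N\le4m/k+1$. Split $M$ into classes $M_0,\dots,M_{N-1}$ of size at most $u$. Below, $c\pm1$ is reduced modulo $N$, also in exponents.

Let $W_c=M\setminus(M_c\cup M_{c+1})$ and $w_c=|W_c|\ge D+1$. Let $\beta_c$ be whichever of $w_c/2$ and $(w_c-1)/2$ is not an integer. Put $T=2\cdot5^N$. The jobs are:

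- for each $c$, $2\beta_c$ jobs of size $p_c=5^c+5^{c+1}$;
- for each $c$, $(w_c-\beta_c)+(w_{c-1}-\beta_{c-1})$ jobs of size $p'_c=2\cdot5^c$;
- for each $i\in M$, an anchor of size $T-\sum_c\theta_{ic}5^c$, where $\theta_{ic}=2\cdot\mathbf 1[i\in W_c]+2\cdot\mathbf 1[i\in W_{c-1}]$.

Note that $2p_c=p'_c+p'_{c+1}$ and $\sum_c\theta_{ic}5^c=\sum_{c:\,i\in W_c}2p_c$. Every anchor is larger than $T/2$, and the total size is $mT$.

**Lemma 11** *The optimal makespan of this instance is at least $T+1$.*

*Proof* Otherwise, after renaming, machine $i$ holds anchor $i$ and has load exactly $T$. Suppose it has $g_{ic}$ jobs of size $p_c$ and $g'_{ic}$ jobs of size $p'_c$. Put $d_{ic}=g_{i,c-1}+g_{ic}+2g'_{ic}$. Then

$$\sum_cd_{ic}5^c=\sum_c\theta_{ic}5^c,\qquad\sum_id_{ic}=2w_c+2w_{c-1}=\sum_i\theta_{ic}.$$

We show by induction on $c$ that $d_{ic}=\theta_{ic}$ for all $i$. If this holds for all smaller indices, then $d_{ic}\equiv\theta_{ic}\pmod5$. As $d_{ic}\ge0$ and $\theta_{ic}\le4$, we get $d_{ic}\ge\theta_{ic}$. The second identity then forces equality.

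All $\theta_{ic}$ are even, so for a fixed $i$ the numbers $g_{ic}$ all have the same parity. If $i\in M_c$, then $\theta_{ic}=0$ and hence $g_{ic}=0$. So every machine has an even number of jobs of size $p_0$. But their total number $2\beta_0$ is odd. □

*Proof of Theorem 2(i)* Introduce a bit $z_{ic}$ for each $c$ and each $i\in W_c$. The bits with the same $c$ form a block. Give machine $i$ its anchor. For each $c$ with $i\in W_c$, give it also the sizes $p_c,p_c$ if $z_{ic}=1$, and the sizes $p'_c,p'_{c+1}$ if $z_{ic}=0$. The result is always a configuration.

Substitute for $y_{iC}$ the indicator that this configuration equals $C$. This function has degree at most one in each block. Let $G_c$ be the functional of Lemma 10 for $w_c$ and $\beta_c$. Define $\tilde{\mathbb E}$ by making the substitution and applying $\bigotimes_cG_c$.

A polynomial of degree at most $D/2$ becomes a function of degree at most $D/2$ in each block. On such functions, the form $(f,g)\mapsto(\bigotimes_cG_c)[fg]$ is a tensor product of positive semidefinite forms. Hence $\tilde{\mathbb E}[f^2]\ge0$.

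The machine equations and the equations $y_{iC}^2=y_{iC}$ hold identically after the substitution. Each job equation becomes a linear combination of the equations $\sum_{i\in W_c}z_{ic}-\beta_c=0$. By Lemma 10, its multiples of degree at most $D$ vanish under $\tilde{\mathbb E}$.

So degree $D$ is feasible. By Lemma 11 the gap is at least $1+1/T\ge1+\frac1{10}5^{-4m/k}$. □

*Proof of Theorem 2(ii)* Fix $i$, $C$ and a monomial $g$ of degree at most $D/2-2$. The numbers $\tilde{\mathbb E}[(y_{iC}y_{iC'}g)^2]=\tilde{\mathbb E}[y_{iC}y_{iC'}g^2]$, for $C'\ne C$, are nonnegative. By the machine equation their sum is $\tilde{\mathbb E}[(y_{iC}-y_{iC}^2)g^2]=0$, so each is zero. By the Cauchy–Schwarz inequality, $\tilde{\mathbb E}$ vanishes on every monomial of degree at most $D$ that gives two configurations to one machine.

The machine equations give $\tilde{\mathbb E}[\prod_i\sum_Cy_{iC}]=1$. So some monomial $\mu=\prod_iy_{iC_i}$ has $\tilde{\mathbb E}[\mu]\ne0$. Multiplying a job equation by $\mu$ gives a polynomial of degree $m+1\le D$, and hence $(\sum_iC_i(p)-n_p)\,\tilde{\mathbb E}[\mu]=0$. The configurations $C_i$ therefore form a schedule. □

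## 7 Discussion

**The exponent** For $r\le m-4$, Theorem 1 places $\gamma_{\mathrm{SA}}(m,r)-1$ between $c\,\eta^{91}$ and $2\eta$. We have not optimized the construction, and we do not determine the true exponent. For LS and LS₊, our upper bound requires $m$ to be large in terms of $\eta$. We do not know whether their gap is polynomially small in $m$ when $m-r$ is constant.

**Sum-of-Squares** Theorem 2 shows that degree $m-o(m)$ is necessary for gap $1+o(1)$. We have not shown that every such degree is sufficient. The SoS gap might decay gradually, as it does for SA, or it might stay bounded away from 1 until the degree is within a constant of $m$.

**Few jobs per machine** Suppose that every job is larger than $T/(s+1)$. By Lemma 8, SA decides whether $\mathrm{OPT}\le T$ after $\lceil(sm-1)/(s+1)\rceil$ rounds. For 3-Partition instances this is about $3m/4$ rounds. Is the fraction $3/4$ optimal?
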